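\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sQ}{\mathsf{Q}}
\allowdisplaybreaks

\title{The Value of a Quantum Link in Two-Node Classical-Quantum Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Alice observes a memoryless source on a finite alphabet, and Bob must prepare a prescribed finite-dimensional quantum state for each source letter. With a classical link and common randomness (CR), the optimal rates are known in single-letter form. We study what is gained from a quantum link. First, for target states of full rank, we supplement the classical link by qubits or entanglement at total rate $s$, and charge a price $\lambda\in[0,1]$ for CR. As $s\to0$, the optimal classical cost falls by $(2\sqrt{v_\lambda}+o(1))\sqrt{s/\ln(1/s)}$, where $v_\lambda$ is a single-letter variance. It is positive unless the target is uncorrelated, or CR is free and the states commute. Outside these cases, the number of bits saved per qubit tends to infinity. Second, for states of any rank, with either unlimited CR or none, a quantum link has a strictly lower optimal rate than a classical link, unless the classical rate already equals the Holevo information. In particular, the regularized entanglement of purification of a classical pair is strictly below Wyner's common information whenever the latter exceeds the mutual information.
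\end{abstract}

\section{Introduction}
In a coordination problem, separated users spend communication and shared resources in order to produce a prescribed correlation \cite{CPC}. For two nodes and a classical target, the optimal communication rate ranges from Wyner's common information \cite{Wyner}, without common randomness (CR), to the mutual information, with unlimited CR \cite{Cuff}. George et al.\ \cite{GHC} studied the quantum counterpart of Wyner's problem. Nator and Pereg \cite{NP} determined the entire tradeoff between classical communication and CR for a classical-quantum (c-q) target $\omega_{XB}$. In a companion work \cite{NP2}, they treated quantum links and entangled targets. A basic question lies between these two models: if a correlation can be produced with bits, is there any reason to send qubits?

With a quantum link, the task is the visible compression of mixed states \cite{Horodecki,BCFJS,Winter02}, for which only regularized formulas are known in general. Without CR, the optimal rate is the regularized entanglement of purification \cite{Hayashi06,THLD}, and the entanglement of purification is not additive \cite{KG,BKN}. With unlimited CR, Polloreno \cite{Polloreno} recently characterized the ensembles whose rate equals the Holevo information. He also gave a regularized formula, and showed that its regularization cannot be dropped. The tradeoff between bits and qubits is known for ensembles of pure states \cite{HJW}. These results do not say when the quantum rate of a general ensemble is below the classical one, or how many bits a qubit can replace.

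In this paper, we consider two settings, both with finite alphabets and dimensions. In the first, a weak quantum resource, consisting of qubits or entanglement at total rate $s$, is added to the network of \cite{NP}. The communication rate $R_1$ and the CR rate $R_0$ are not assumed to be small. For full-rank target states and fixed $\lambda\in[0,1]$, we show that the least value of $R_1+\lambda R_0$ decreases by
\[
\big(2\sqrt{v_\lambda}+o(1)\big)\sqrt{\frac{s}{\ln(1/s)}}\qquad(s\to0).
\]
The converse holds for arbitrary block codes, yet $v_\lambda$ is computed from the classical single-letter problem and its dual. We also determine exactly when it vanishes. Whenever it does not, the classical region moves with infinite slope. For $\lambda>0$, this includes every correlated classical distribution of full support.

In the second setting, the quantum link replaces the classical one, and the states may have any rank. With unlimited CR, qubits are strictly better than bits if and only if the states do not all commute. Without CR, they are strictly better if and only if some two states are neither equal nor orthogonal. In both cases, the quantum link fails to help only when the classical link already attains the Holevo bound. A dichotomy of the same form was found by Gu et al.\ \cite{Gu} for the memory of stochastic models. There, the classical cost is the entropy of a hidden variable. Here it is a mutual information, which is generally smaller, and their encoding enters only in our last step. The comparison of Wyner's cost with an entanglement cost was also considered by Winter \cite{Winter05}.

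In the analysis, we combine the code of \cite{NP} with Schumacher compression. Such combinations appear in \cite{HJW,CW,Polloreno}. The new step in the direct part is a perturbation that produces correlation of order $t$ at an entropy cost of order $t^2\ln(1/t)$. In the converse, we condition on measurements of earlier outputs, an idea due to Brand\~ao and Harrow \cite{BH} and Brand\~ao, Piani, and Horodecki \cite{BPH}. Pinsker's inequality alone would then bound the saving by $O(\sqrt s)$. A new covariance inequality, Lemma~\ref{lem:cov}, supplies the logarithm and the exact constant.

\section{Problem Definitions}
Logarithms are natural and rates are in nats. We write $H$ for Shannon and von Neumann entropy, $h$ for binary entropy, and $D$ for relative entropy. Standard entropy inequalities are used as in \cite{Wilde}. The target is
\[
\omega=\omega_{XB}=\sum_{x\in\mathcal X}p_X(x)\proj{x}\otimes\omega_x ,
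\]
where $\mathcal X$ is finite, $p_X(x)>0$ for all $x$, and $d=\dim\mathcal H_B<\infty$. A distribution $q$ on $\mathcal X$ is identified with a diagonal state. For a state $\theta$ on $B$, let $\ket{\theta}_{BG}=(\theta^{1/2}\otimes\id)\sum_k\ket k\ket k$ be its canonical purification. The operator $\ln\theta$ is set to zero on the kernel of $\theta$.

\subsection{Two-Node Network with Classical and Quantum Links}
In a code of length $n$ and rates $(R_0,R_1,Q,E)$, Alice receives $X^n\sim p_X^n$. Alice and Bob share a uniform CR element $J$ with at most $e^{nR_0}$ values, and a quantum state on $T_AT_B$ with $\dim T_B\le e^{nE}$. The source, the CR, and the shared state are independent. Given $(x^n,j)$, Alice applies an instrument to $T_A$. It produces a classical message $W$ with at most $e^{nR_1}$ values and a quantum message $M$ of dimension at most $e^{nQ}$. Given $(j,w)$, Bob applies a channel from $MT_B$ to $B^n$. Denote the resulting state by $\widehat\rho_{X^nB^n}$.

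\begin{definition}
A tuple $(R_0,R_1,Q,E)$ of nonnegative rates is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code with each rate increased by $\delta$ satisfies $\|\widehat\rho_{X^nB^n}-\omega^{\otimes n}\|_1\le\varepsilon$. For $\lambda\in[0,1]$, let
\[
\sF_\lambda(Q,E)=\inf\{R_1+\lambda R_0:\ (R_0,R_1,Q,E)\text{ is achievable}\}.
\]
\end{definition}

The parameter $\lambda$ is the price of CR. The case $\lambda=0$ is that of unlimited CR. The case $\lambda=1$ is that of no CR, since Alice can generate $J$ and send it. For fixed $(Q,E)$, the achievable pairs $(R_0,R_1)$ form a closed convex set, which is determined by the values $\sF_\lambda(Q,E)$.

For a quantum link alone, define
\[
\sQ_0=\inf\{Q:(R_0,0,Q,0)\text{ is achievable for some }R_0\},\qquad
\sQ_1=\inf\{Q:(0,0,Q,0)\text{ is achievable}\}.
\]
Every code satisfies
\begin{equation}\label{eq:holevo-n}
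I(X^n;JWMT_B)=I(X^n;W|J)+I(X^n;MT_B|JW)\le n(R_1+Q+E).
\end{equation}
By data processing and continuity of entropy, achievable tuples therefore obey the Holevo bound
\begin{equation}\label{eq:holevo}
R_1+Q+E\ge I(X;B)_\omega .
\end{equation}

\subsection{The Classical Rate and Its Dual}
A \emph{product decomposition} of $\omega$ is an expression $\omega=\sum_up_u\,q_u\otimes\theta_u$. Let $U$ be its index. By \cite{NP}, the region for classical codes is the union, over product decompositions, of the pairs with $R_1\ge I(X;U)$ and $R_0+R_1\ge I(XB;U)$.\footnote{The first constraint is printed with $R_0$ in the theorem of \cite{NP}. The converse proof and the corollaries there show that $R_1$ is meant.} Thus, the least classical value of $R_1+\lambda R_0$ is
\begin{equation}\label{eq:C}
\sC_\lambda=\min\big[I(X;U)+\lambda I(B;U|X)\big]=\varphi(\omega)-\Phi(\omega),
\end{equation}
where, for a c-q state $\sigma$,
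\[
\varphi(\sigma)=(1-\lambda)H(X)_\sigma+\lambda H(XB)_\sigma,\qquad
\Phi(\sigma)=\max_{\mu:\ \int q\otimes\theta\,d\mu=\sigma}\ \int\varphi(q\otimes\theta)\,d\mu .
\]
Here, $\mu$ is a probability measure on the compact set of pairs $(q,\theta)$. By Carath\'eodory's theorem, the integrals of finitely many continuous functions can always be matched by a finitely supported measure. Let $\mathscr M$ be the set of maximizing measures for $\omega$. We call them \emph{optimal decompositions}. The dependence on $\lambda$ is suppressed.

Let $S_x=\supp\omega_x$, with projector $\Pi_x$. Let $\mathscr F$ be the set of c-q states whose $x$th block is supported on $S_x$ for every $x$. The marginal on $X$ is not fixed, and $\omega$ is in the relative interior of $\mathscr F$. Define $\mathscr D$ as the set of operators $\Lambda=\sum_x\proj x\otimes\Lambda_x$, with $\Lambda_x$ Hermitian on $S_x$, such that
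\begin{equation}\label{eq:dual}
\Tr[\Lambda(q\otimes\theta)]\ge H(q)+\lambda H(\theta)\ \text{ for all }q\otimes\theta\in\mathscr F,
\qquad \Tr[\Lambda\omega]=\Phi(\omega).
\end{equation}
On the support of an optimal decomposition, the inequality in \eqref{eq:dual} is an equality.

The function $\Phi$ is finite and concave, and $\mathscr D$ is the set of its affine majorants on $\mathscr F$ that touch it at $\omega$. By \cite[Thms.~10.4, 23.4]{Rock}, the set $\mathscr D$ is nonempty, convex, and compact, and $\Phi$ is Lipschitz near $\omega$ in $\mathscr F$. Furthermore, if $\omega+t\Gamma_t\in\mathscr F$ and $\Gamma_t\to\Gamma$ as $t\downarrow0$, then
\begin{equation}\label{eq:deriv}
\Phi(\omega+t\Gamma_t)=\Phi(\omega)+t\min_{\Lambda\in\mathscr D}\Tr[\Lambda\Gamma]+o(t).
\end{equation}

\section{Results}
\subsection{Weak Quantum Link}
Suppose that every $\omega_x$ has full rank, so that $\mathscr F$ contains all c-q states. Given $\Lambda$ and a pair $(q,\theta)$, define
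\begin{equation}\label{eq:g}
\Lambda_q=\sum_xq(x)\Lambda_x,\qquad
g_x=\Lambda_x-\Lambda_q-\Tr[\theta(\Lambda_x-\Lambda_q)]\,\id,\qquad
V(\Lambda;q,\theta)=\sum_xq(x)\Tr[\theta g_x^2].
\end{equation}
That is, $V$ is the variance of $\Lambda$ in the state $q\otimes\theta$, after the parts that depend on $X$ alone or on $B$ alone are removed. Let
\begin{equation}\label{eq:v}
v_\lambda=\min_{\Lambda\in\mathscr D}\ \max_{\mu\in\mathscr M}\ \int V(\Lambda;q,\theta)\,d\mu .
\end{equation}
Both extrema are attained, by compactness.

\begin{theorem}\label{thm:law}
Let every $\omega_x$ have full rank, and fix $\lambda\in[0,1]$. As $s=Q+E$ decreases to zero,
\begin{equation}\label{eq:law}
\sF_\lambda(Q,E)=\sC_\lambda-\big(2\sqrt{v_\lambda}+o(1)\big)\sqrt{\frac{s}{\ln(1/s)}}\,,
\end{equation}
regardless of how $s$ is divided between $Q$ and $E$. Moreover, $v_0=0$ if and only if the states $\omega_x$ commute. For $\lambda>0$, we have $v_\lambda=0$ if and only if they are all equal.
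\end{theorem}

The proof is given in Section~\ref{sec:law}.

\begin{remark}
When $v_\lambda>0$, each qubit replaces about $2\sqrt{v_\lambda/(s\ln(1/s))}$ bits. This is consistent with \eqref{eq:holevo}, because the saving is taken from the gap between $\sC_\lambda$ and $I(X;B)$.
\end{remark}

The inner maximum in \eqref{eq:v} is convex in $\Lambda$. Hence, we may restrict $\Lambda$ to operators that share the symmetries of $\omega$. This leads to closed forms.

\begin{example}[Wyner's binary source, no CR]
Let $X,Y\in\{\pm1\}$ be uniform with $\mathbb E[XY]=r^2$, where $0<r<1$. Thus, $\omega_x=\frac12(\id+r^2x\mathsf Z)$, with $\mathsf Z$ the Pauli operator. Symmetric operators have the form $\Lambda_x=c\id-kx\mathsf Z$. Take $k=\artanh(r)/r>1$. At a minimum of $\Tr[\Lambda(q\otimes\theta)]-H(q)-H(\theta)$, the state $\theta$ is diagonal, and the means of $q$ and $\theta$ satisfy $m_1=\tanh km_2$ and $m_2=\tanh km_1$. The origin is a saddle, so the minimizers are $\pm(r,r)$. Their equal mixture is $\omega$. It is therefore the unique optimal decomposition, and $\Phi(\omega)=2h(\frac{1+r}2)$. As this is differentiable in $r^2$, no other $k$ satisfies \eqref{eq:dual}. We obtain
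\[
\sqrt{v_1}=(1-r^2)\,\frac{\artanh r}{r}.
\]
\end{example}

\begin{example}[Noisy BB84 states, unlimited CR]
Let $x$ be uniform on the Bloch vectors $\pm e_1,\pm e_3$, and let $\omega_x=\frac12(\id+r\,x\cdot\vec\sigma)$, where $0<r<1$. Symmetric operators have the form $\Lambda_x=c\id-k\,x\cdot\vec\sigma$. For $k>0$, equality in \eqref{eq:dual} requires the Bloch vector $m$ of $\theta$ to maximize $\cosh km_1+\cosh km_3$, with $q(x)\propto e^{k\,x\cdot m}$. The maximizers are $\pm e_1,\pm e_3$, since $\cosh(k\sqrt y)$ is increasing and strictly convex in $y$. Their equal mixture is $\omega$ when $r=\tanh(k/2)$, and $k$ is unique as before. Only the letters $x\perp m$ contribute to $V$. They have total probability $(1-r^2)/2$ and variance $k^2$, so
\[
v_0=2(1-r^2)\artanh^2r .
\]
\end{example}

\subsection{Quantum Link in Place of the Classical Link}
We now drop the rank assumption. For $\lambda\in\{0,1\}$, we have $I(X;B)_\omega\le\sQ_\lambda\le\sC_\lambda$.

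\begin{theorem}\label{thm:strict}
For every finite c-q target and each $\lambda\in\{0,1\}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sQ_\lambda=\sC_\lambda$.
\item[(b)] $\sC_\lambda=I(X;B)_\omega$.
\item[(c)] For $\lambda=0$ (unlimited CR), the states $\omega_x$ commute. For $\lambda=1$ (no CR), any two of them are equal or orthogonal.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:strict}. In the chain $I(X;B)\le\sQ_0\le\sC_0$, the criterion of \cite{Polloreno} decides equality on the left, and Theorem~\ref{thm:strict} decides it on the right.

Hayashi \cite{Hayashi06} proved that $\sQ_1=E_P^\infty(\omega)$, the regularized entanglement of purification. If $B=Y$ is classical, then $\sC_1$ is Wyner's common information $C(X;Y)$, since dephasing the states $\theta_u$ preserves the decomposition and cannot lower their entropies. This gives the following.

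\begin{corollary}
For finite classical random variables, $E_P^\infty(p_{XY})<C(X;Y)$ if and only if $C(X;Y)>I(X;Y)$.
\end{corollary}

\section{Weak Quantum Link Analysis}\label{sec:law}
We use quantum resolvability in the following form \cite{HayashiBook,NP}. Let $\{p_u,\sigma^u\}$ be a finite ensemble with average $\sigma$, and let $R$ exceed its Holevo information. Draw $e^{nR}$ independent words $u^n$ from $p^n$. Then, the uniform mixture of the product states $\sigma^{u^n}$ tends to $\sigma^{\otimes n}$ in expected trace distance.

\subsection{Achievability proof}
The two lemmas in this subsection hold for states of any rank. A \emph{hybrid ensemble} consists of finitely many weights $p_u$, distributions $q_u$, and pure states $\psi^{x,u}_{BG}$. Put
\[
\sigma^u=\sum_xq_u(x)\proj x\otimes\Tr_G\psi^{x,u},\qquad \bar\psi^u=\sum_xq_u(x)\psi^{x,u}.
\]
Its \emph{average} is $\sum_up_u\sigma^u$, its \emph{value} is $\sum_up_u\varphi(\sigma^u)$, and its \emph{cost} is $\sum_up_uH(\bar\psi^u)$. All three are affine when ensembles are mixed with disjoint labels. A product decomposition is a hybrid ensemble of cost zero, with $\ket{\psi^{x,u}}=\ket{\theta_u}$.

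\begin{lemma}\label{lem:hybrid}
If a hybrid ensemble has average $\omega$ and cost at most $s$, then $(I(B;U|X),I(X;U),s,0)$ is achievable. In particular,
\[
\sF_\lambda(s,0)\le\varphi(\omega)-\sum_up_u\varphi(\sigma^u).
\]
\end{lemma}

\begin{proof}
Let $R_0>I(B;U|X)$, $R_1>I(X;U)$, and $Q>s$.

\textbf{Codebook generation:} Draw independent words $u^n(w,j)\sim p^n$. Let $\widetilde P$ be the law under which $(W,J)$ is uniform and $X^n\sim\prod_iq_{u_i(W,J)}$. For each word, let $\mathcal T(u^n)$ be the span of the eigenvectors of $\bigotimes_i\bar\psi^{u_i}$ with eigenvalue at least $e^{-nQ}$. Its dimension is at most $e^{nQ}$.

\textbf{Encoder:} Alice draws $w\sim\widetilde P(\cdot|x^n,j)$ and sends it. With $u^n=u^n(w,j)$, she prepares $\bigotimes_i\psi^{x_i,u_i}$ and tests whether it lies in $\mathcal T(u^n)$. If so, she embeds it in $M$. Otherwise, she sends a fixed state.

\textbf{Decoder:} Bob knows $u^n(w,j)$. He reverses the embedding and discards $G^n$.

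\textbf{Error analysis:} We average over codebooks. Since $R_1>I(X;U)$, resolvability shows that the true law of $(J,X^n)$ approaches its law under $\widetilde P$. We may thus run the protocol under $\widetilde P$. The pairs $(U_i,X_i)$ are then i.i.d. As $Q$ exceeds the cost, the test succeeds with probability tending to one, by the law of large numbers. By the gentle measurement lemma, the compression causes a vanishing error. Without compression, the output is the uniform mixture of the states $\sigma^{u^n(w,j)}$. This tends to $\omega^{\otimes n}$, since $R_0+R_1>I(XB;U)$. Hence, some sequence of codebooks has vanishing error.
\end{proof}

Next, we perturb an optimal classical code. A \emph{tilt} $A$ consists of a finite optimal decomposition $\{p_u,q_u,\theta_u\}$ and, whenever $q_u(x)>0$, a Hermitian operator $A_{x,u}$ on $S_x$, such that
\[
\Tr[\theta_uA_{x,u}]=0,\qquad \sum_{u,x}p_uq_u(x)\Tr[\theta_uA_{x,u}^2]\le1 .
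\]
Its \emph{gain} against $\Lambda\in\mathscr D$ is
\[
\gamma(A,\Lambda)=2\sum_{u,x}p_uq_u(x)\,\mathrm{Re}\Tr\big[A_{x,u}(\Lambda_x+\lambda\ln\theta_u)\theta_u\big].
\]

\begin{lemma}\label{lem:tilt}
For every tilt $A$, as $s\downarrow0$,
\[
\sC_\lambda-\sF_\lambda(s,0)\ge\Big(\min_{\Lambda\in\mathscr D}\gamma(A,\Lambda)-o(1)\Big)\sqrt{\frac s{\ln(1/s)}}\,.
\]
\end{lemma}

\begin{proof}
Let $a_{x,u}=\Tr[\theta_uA_{x,u}^2]$. Keep $p_u$ and $q_u$, and set
\[
\ket{\psi^{x,u}}=\frac{(\id-tA_{x,u})\ket{\theta_u}}{\sqrt{1+t^2a_{x,u}}} .
\]
The squared overlap with $\ket{\theta_u}$ is at least $1-t^2a_{x,u}$. On average over $u$, the state $\bar\psi^u$ thus has weight at most $t^2$ outside $\ket{\theta_u}$. By pinching and concavity of $h$, the cost is at most $h(t^2)+2t^2\ln d$ for small $t$. Choose $t$ so that this equals $s$. Then $t\sim\sqrt{s/\ln(1/s)}$.

The average of this ensemble lies in $\mathscr F$. It equals $\omega-t\Gamma_t$, where
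\[
\Gamma_t\to\Gamma=\sum_{u,x}p_uq_u(x)\proj x\otimes(A_{x,u}\theta_u+\theta_uA_{x,u}).
\]
The nonzero spectrum of $\Tr_G\psi^{x,u}$ is that of $\theta_u^{1/2}(\id-tA_{x,u})^2\theta_u^{1/2}/(1+t^2a_{x,u})$. For small $t$, this is a smooth family of positive definite states on $\supp\theta_u$. Its entropy is $H(\theta_u)+2t\Tr[A_{x,u}\theta_u\ln\theta_u]+O(t^2)$. The value of the ensemble is therefore
\[
\Phi(\omega)+tb+O(t^2),\qquad b=2\lambda\sum_{u,x}p_uq_u(x)\Tr[A_{x,u}\theta_u\ln\theta_u].
\]
Note that $\gamma(A,\Lambda)=b+\Tr[\Lambda\Gamma]$.

We now restore the average. Put $\eta=\sqrt t$ and $t'=(1-\eta)t/\eta$. For small $t$, the state $\omega+t'\Gamma_t$ lies in $\mathscr F$. Mix our ensemble, with weight $1-\eta$, and a maximizing product decomposition of that state, with weight $\eta$. The mixture has average exactly $\omega$ and cost at most $s$. By \eqref{eq:deriv}, its value is
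\[
(1-\eta)\big(\Phi(\omega)+tb+O(t^2)\big)+\eta\,\Phi(\omega+t'\Gamma_t)
=\Phi(\omega)+t\min_{\Lambda\in\mathscr D}\gamma(A,\Lambda)+o(t).
\]
Lemma~\ref{lem:hybrid} and \eqref{eq:C} complete the proof.
\end{proof}

Assume now that the states have full rank. Lemma~\ref{lem:hybrid} gives $\sF_\lambda\le\sC_\lambda$, so we may suppose that $v_\lambda>0$. Given $\Lambda\in\mathscr D$, choose a finite optimal decomposition with $\bar V=\sum_up_uV(\Lambda;q_u,\theta_u)\ge v_\lambda$. Let $g_{x,u}$ be the operators \eqref{eq:g} for $(q_u,\theta_u)$, and take $A_{x,u}=g_{x,u}/\sqrt{\bar V}$. This is a tilt. Since $\sum_xq_u(x)g_{x,u}=0$ and $\Tr[\theta_ug_{x,u}]=0$, its gain against $\Lambda$ is $2\sqrt{\bar V}$.

Mixing two tilts with disjoint labels gives a tilt. Hence, the affine functions $\gamma(A,\cdot)$ form a convex set. As $\mathscr D$ is convex and compact, the minimax theorem \cite{Sion} yields
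\[
\sup_A\min_{\Lambda\in\mathscr D}\gamma(A,\Lambda)=\min_{\Lambda\in\mathscr D}\sup_A\gamma(A,\Lambda)\ge2\sqrt{v_\lambda}.
\]
Lemma~\ref{lem:tilt} now proves the direct part of \eqref{eq:law} for $E=0$. By teleportation, $\sF_\lambda(Q,E)\le\sF_\lambda(Q+E,0)+2E$, and the last term is $o(\sqrt{s/\ln(1/s)})$. \qed

\subsection{Converse proof}
Fix $\Lambda\in\mathscr D$ attaining the minimum in \eqref{eq:v}. Fix also a finite POVM $\{\Xi_z\}$ on $B$ whose elements span the Hermitian operators. It is always performed with the Kraus operators $\sqrt{\Xi_z}$.

Let $\tau$ be a state on a finite-dimensional system $N$ that contains $B$ as a tensor factor, and let $r_z=\Tr[\tau\Xi_z]$. The state after outcome $z$ has the same spectrum as $\tau'_z=\tau^{1/2}\Xi_z\tau^{1/2}/r_z$, and $\sum_zr_z\tau'_z=\tau$. The mean entropy loss under the measurement is thus
\begin{equation}\label{eq:beta}
\beta=H(\tau)-\sum_zr_zH(\tau'_z)=\sum_zr_zD(\tau'_z\|\tau)\ge0 .
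\end{equation}
The next lemma shows that when $\beta$ is small, little of the information in $N$ about a classical variable can appear in $B$.

\begin{lemma}\label{lem:cov}
Let $\{q(x),\tau_x\}$ be an ensemble on $N$ with average $\tau$ and Holevo information $\alpha$. Let $\sigma$ be the induced state on $XB$, and let $\theta=\sigma_B$. For all $\kappa>0$ and $0<t\le1$,
\[
\Tr[\Lambda(q\otimes\theta-\sigma)]\le\frac\alpha t+\frac t\kappa V(\Lambda;q,\theta)+c\,t\,e^{\kappa/2}\sqrt\beta+c\,t^2,
\]
where $c$ depends only on $\Lambda$ and the POVM.
\end{lemma}

\begin{proof}
Regard the operators $g_x$ of \eqref{eq:g} as acting on $N$. We have $\Tr[\tau g_x]=0$ and $\|g_x\|\le4\|\Lambda\|$. The left side equals $-\sum_xq(x)\Tr[\tau_xg_x]$.

Fix $x$ with $q(x)>0$. We work on $\supp\tau$, which contains $\supp\tau_x$, and write $g$ for the compression of $g_x$ to that space. The Gibbs variational principle gives
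\begin{equation}\label{eq:gibbs}
-t\Tr[\tau_xg_x]\le D(\tau_x\|\tau)+\ln\Tr e^{\ln\tau-tg}.
\end{equation}
In the Dyson series of the last trace, the term of order $k$ is $(-t)^k$ times the integral of $\Tr[\tau^{y_0}g\tau^{y_1}\cdots g\tau^{y_k}]$ over the simplex $\sum_ly_l=1$, of volume $1/k!$. By H\"older's inequality, its modulus is at most $(t\|g\|)^k/k!$. The first-order term vanishes. We evaluate the second-order term in an eigenbasis of $\tau$, with eigenvalues $\pi_a$, and use $\ln y\le y-1$. This gives
\begin{equation}\label{eq:dyson}
\ln\Tr e^{\ln\tau-tg}\le\frac{t^2}2\sum_{a,b}\ell(\pi_a,\pi_b)|g_{ab}|^2+c\,t^3,
\end{equation}
where $\ell(y,y')=(y-y')/\ln(y/y')$ and $\ell(y,y)=y$.

If $|\ln(y/y')|\ge\kappa$, then $\ell(y,y')\le(y+y')/\kappa$. Otherwise, $\ell(y,y')\le\max(y,y')\le e^{\kappa/2}\sqrt{yy'}$. Since $\Tr[\tau g^2]\le\Tr[\theta g_x^2]$, it follows that
\begin{equation}\label{eq:split}
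\sum_{a,b}\ell(\pi_a,\pi_b)|g_{ab}|^2\le\frac2\kappa\Tr[\theta g_x^2]+e^{\kappa/2}\Tr[\tau^{1/2}g_x\tau^{1/2}g_x].
\end{equation}
Expand $g_x=\sum_z\xi_z\Xi_z$, with real coefficients bounded in terms of $\Lambda$ and the POVM. As $\Tr[\tau g_x]=0$, Pinsker's inequality and \eqref{eq:beta} imply
\begin{equation}\label{eq:kms}
\Tr[\tau^{1/2}g_x\tau^{1/2}g_x]=\sum_zr_z\xi_z\Tr[(\tau'_z-\tau)g_x]\le\max_z|\xi_z|\,\|g_x\|\sqrt{2\beta}.
\end{equation}
Combine \eqref{eq:gibbs}--\eqref{eq:kms}, divide by $t$, and average over $x$.
\end{proof}

Let $s=Q+E$ be small, and put $\bar s=s+s^2$. Choose an achievable tuple with $R_1+\lambda R_0\le\sF_\lambda(Q,E)+s$. Take a code for it with $\delta=s^2/2$. By continuity of entropy, we can choose its error so small and its length so large that
\[
\|\widehat\rho_{X^nB^n}-\omega^{\otimes n}\|_1\le s,\qquad H(X^nB^n)_{\widehat\rho}\ge n\big(H(XB)_\omega-s\big).
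\]
The constants in the $O(s)$ terms below do not depend on the code.

Dilate each of Bob's channels to an isometry from $MT_B$ into a system $N$, consisting of $B^n$ and an environment. Measure $B_1,\dots,B_n$ in turn with the fixed POVM, obtaining $Z_1,\dots,Z_n$. Define
\[
U_i=(J,W,X^{i-1},Z^{i-1}).
\]
Just before $B_i$ is measured, conditioning on a value of $U_i$ gives an ensemble on $N$ indexed by $X_i$. Let $q,\sigma,\theta,\alpha,\beta$ be its quantities in Lemma~\ref{lem:cov}. We write $\mathbb E$ for the average over $U_i$ and a uniform index $i\in\{1,\dots,n\}$. Since $\mathbb E\sigma=\frac1n\sum_i\widehat\rho_{X_iB_i}$,
\begin{equation}\label{eq:avg}
\|\mathbb E\sigma-\omega\|_1\le s .
\end{equation}

\textbf{Quantum rates:} Let $\Sigma_i=H(N|U_i)$, evaluated after the first $i-1$ measurements. Then $\Sigma_1\le\ln\dim(MT_B)\le n\bar s$ and $\Sigma_{n+1}\ge0$. The passage from $i$ to $i+1$ consists of revealing $X_i$ and measuring $B_i$, in either order. Neither operation increases the mean entropy of $N$, by concavity and \eqref{eq:beta}, respectively. When performed first, they lower it by the means of $\alpha$ and $\beta$ at position $i$, respectively. Each of these means is thus at most $\Sigma_i-\Sigma_{i+1}$. Summing over $i$,
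\begin{equation}\label{eq:budget}
\mathbb E\alpha\le\bar s,\qquad\mathbb E\beta\le\bar s .
\end{equation}

\textbf{Classical rates:} By the chain rule, \eqref{eq:holevo-n}, and data processing,
\[
\sum_iH(X_i|U_i)\ge H(X^n|JWZ^n)\ge n\big(H(X)_\omega-R_1-O(s)\big).
\]
Since $Z^{i-1}$ is obtained from $B^{i-1}$, we also have
\[
\sum_iH(X_iB_i|U_i)\ge H(X^nB^n|JW)\ge H(X^nB^n)-H(JW)\ge n\big(H(XB)_\omega-R_0-R_1-O(s)\big),
\]
where the block entropies refer to the unmeasured state. Add these bounds with weights $1-\lambda$ and $\lambda$. Subadditivity gives $\varphi(\sigma)\le\varphi(q\otimes\theta)$, and hence
\[
R_1+\lambda R_0\ge\varphi(\omega)-\mathbb E\varphi(q\otimes\theta)-O(s).
\]
Now use \eqref{eq:C}, \eqref{eq:dual}, and \eqref{eq:avg}. The rank assumption ensures that \eqref{eq:dual} applies to every $q\otimes\theta$. We obtain
\begin{equation}\label{eq:saving}
0\le\sC_\lambda-\sF_\lambda(Q,E)\le\mathbb E\varphi(q\otimes\theta)-\Phi(\omega)+O(s)
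\le\mathbb E\Tr[\Lambda(q\otimes\theta-\sigma)]+O(s).
\end{equation}

\textbf{The limit:} Consider any sequence of pairs $(Q,E)$ with $s\to0$, and the laws of $(q,\theta)$ for the chosen codes. Every subsequence has a weak limit point $\mu$. By Pinsker's inequality and \eqref{eq:budget}, $\mathbb E\|\sigma-q\otimes\theta\|_1\le\sqrt{2\bar s}$. Together with \eqref{eq:avg}, this gives $\int q\otimes\theta\,d\mu=\omega$. By \eqref{eq:saving}, $\int\varphi(q\otimes\theta)\,d\mu\ge\Phi(\omega)$. Thus, $\mu\in\mathscr M$, and continuity of $V$ yields
\[
\limsup\mathbb EV(\Lambda;q,\theta)\le v_\lambda .
\]
Lemma~\ref{lem:cov}, \eqref{eq:budget}, and \eqref{eq:saving} give
\[
\sC_\lambda-\sF_\lambda(Q,E)\le\frac{\bar s}t+\frac t\kappa\,\mathbb EV(\Lambda;q,\theta)+c\,t\,e^{\kappa/2}\sqrt{\bar s}+c\,t^2+O(s).
\]
Fix $y>0$, and take $L=\ln(1/s)$, $\kappa=L-4\ln L$, and $t=\sqrt{sL}/y$. Then $e^{\kappa/2}\sqrt{\bar s}=O(L^{-2})$, so the last three terms are $o(\sqrt{s/L})$. Therefore,
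\[
\limsup\frac{\sC_\lambda-\sF_\lambda(Q,E)}{\sqrt{s/L}}\le y+\frac{v_\lambda}y .
\]
The infimum over $y$ is $2\sqrt{v_\lambda}$, which proves \eqref{eq:law}. \qed

\subsection{Vanishing of the coefficient}
Call a product decomposition \emph{sorted} if $\theta_u\perp\theta_{u'}$ whenever $q_u\ne q_{u'}$. If $\omega$ has a sorted decomposition, then the states $\omega_x$ commute. Indeed, grouping the terms with equal $q_u$ in $p_X(x)\omega_x=\sum_up_uq_u(x)\theta_u$ writes every $\omega_x$ as a combination of the same mutually orthogonal operators.

Suppose that $v_\lambda=0$. Take a minimizing $\Lambda$ and a finite optimal decomposition, so that $V(\Lambda;q_u,\theta_u)=0$ for all $u$. Each pair $(q_u,\theta_u)$ minimizes $\Tr[\Lambda(q\otimes\theta)]-H(q)-\lambda H(\theta)$. Hence, $q_u(x)\propto e^{-\Tr[\theta_u\Lambda_x]}$ is positive for every $x$. As $V$ vanishes, $\supp\theta_u$ lies in an eigenspace of each $\Lambda_x-\Lambda_{q_u}$.

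If $\lambda>0$, then $\theta_u\propto e^{-\Lambda_{q_u}/\lambda}$ has full rank. The operators $\Lambda_x$ thus differ by scalars, and $\theta_u$ does not depend on $u$. Hence, all $\omega_x$ are equal. If $\lambda=0$, then $\supp\theta_u$ lies in the lowest eigenspace of $\Lambda_{q_u}$, and so in an eigenspace of each $\Lambda_x$. These eigenvalues determine $q_u$. The decomposition is thus sorted, and the states commute.

Conversely, $\sC_\lambda=I(X;B)_\omega$ in both cases. For equal states, take $U$ constant. For commuting states and $\lambda=0$, let $U$ index a common eigenbasis. By \eqref{eq:holevo}, the saving is then at most $s$, and \eqref{eq:law} forces $v_\lambda=0$. This completes the proof of Theorem~\ref{thm:law}. \qed

\section{Strict Advantage Analysis}\label{sec:strict}
We prove Theorem~\ref{thm:strict}. If (c) holds, then (b) follows by letting $U$ index a common eigenbasis for $\lambda=0$, or the distinct states $\omega_x$ for $\lambda=1$. By \eqref{eq:holevo}, (b) implies (a).

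Assume (a). The quantum link can carry the classical message and, for $\lambda=1$, the CR as well. Thus, $\sQ_\lambda\le\sF_\lambda(s,0)+s$, and so
\begin{equation}\label{eq:nogain}
\sC_\lambda-\sF_\lambda(s,0)\le s\quad\text{for all }s\ge0 .
\end{equation}
Fix a finite optimal decomposition with all $p_u>0$. Let $P_u$ project onto $\supp\theta_u$. If $q_u(x)>0$, then $\supp\theta_u\subseteq S_x$.

\subsection{Letters of zero probability}
We claim that
\begin{equation}\label{eq:orth}
q_u(x)=0\quad\Longrightarrow\quad\Pi_xP_u=0 .
\end{equation}
Otherwise, $f=\Tr[\theta_u\Pi_x]>0$. In component $u$, give the letter $x$ probability $t$, and multiply the other probabilities by $1-t$. Assign the pure state $\Pi_x\ket{\theta_u}/\sqrt f$ to $x$, and keep $\ket{\theta_u}$ for the other letters.

The entropy of $X$ in this component becomes $(1-t)H(q_u)+h(t)$, while $H(B|X)$ changes by $O(t)$. The state $\bar\psi^u$ is supported on a space of dimension at most two that contains $\ket{\theta_u}$, and it has weight $(1-f)t$ outside that vector. Its entropy is thus at most $h((1-f)t)$. The new average is $\omega+t\Gamma\in\mathscr F$, for a fixed operator $\Gamma$.

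For small $t$, mix this ensemble equally with a maximizing product decomposition of $\omega-t\Gamma\in\mathscr F$. The mixture has average $\omega$. Since $\Phi$ is Lipschitz near $\omega$, its value is at least
\[
\Phi(\omega)+\tfrac12p_u\,t\ln(1/t)-O(t).
\]
Its cost is at most $\frac12p_u(1-f)\,t\ln(1/t)+O(t)$. For small $t$, Lemma~\ref{lem:hybrid} contradicts \eqref{eq:nogain}. This proves \eqref{eq:orth}.

\subsection{Letters of positive probability}
By Lemma~\ref{lem:tilt} and \eqref{eq:nogain}, every tilt has $\min_\Lambda\gamma(A,\Lambda)\le0$. For our fixed decomposition, the families $(A_{x,u})$ with $\Tr[\theta_uA_{x,u}]=0$ form a real vector space. A small closed ball about zero in this space consists of tilts. The minimax theorem gives $\Lambda\in\mathscr D$ with $\gamma(A,\Lambda)\le0$ on the whole ball. By linearity, $\gamma(\cdot,\Lambda)$ vanishes identically.

For a pair with $q_u(x)>0$, let $c_{x,u}=\Tr[\theta_u\Lambda_x]-\lambda H(\theta_u)$. Choose
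\[
A_{x,u}=\Lambda_x+\lambda\ln\theta_u-c_{x,u}\Pi_x ,
\]
and set all the other operators to zero. Then $0=\gamma(A,\Lambda)=2p_uq_u(x)\Tr[\theta_uA_{x,u}^2]$, and hence
\begin{equation}\label{eq:eig}
\Lambda_xP_u=(c_{x,u}\id-\lambda\ln\theta_u)P_u .
\end{equation}
For $q$ supported within $\supp q_u$, the state $q\otimes\theta_u$ lies in $\mathscr F$. Condition \eqref{eq:dual} then reads $\sum_xq(x)(c_{x,u}+\ln q(x))\ge0$, with equality at $q=q_u$. The left side has the unique minimizer $q(x)\propto e^{-c_{x,u}}$ and minimum $-\ln\sum_{x\in\supp q_u}e^{-c_{x,u}}$. Therefore, $q_u(x)=e^{-c_{x,u}}$.

Let $K_x$ equal $e^{-\Lambda_x}$ on $S_x$ and zero on its orthogonal complement, and put $K=\sum_xK_x$. With the convention $\theta_u^0=P_u$, equations \eqref{eq:orth} and \eqref{eq:eig} give, for all $x$ and $u$,
\[
K_xP_u=q_u(x)\,\theta_u^\lambda,\qquad KP_u=\theta_u^\lambda .
\]
Since $K_x$ and $K$ are Hermitian,
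\[
q_u(x)\,P_{u'}KP_u=P_{u'}K_xP_u=q_{u'}(x)\,P_{u'}KP_u .
\]
If $q_u\ne q_{u'}$, it follows that $P_{u'}\theta_u^\lambda=P_{u'}KP_u=0$. The decomposition is thus sorted, and the states $\omega_x$ commute. This proves (c) for $\lambda=0$.

\subsection{No common randomness}
Let $\lambda=1$. Merge the components with equal $q_u$. By concavity of entropy, the decomposition remains optimal. Its states $\theta_u$ are now mutually orthogonal, so $\sC_1=I(XB;U)=H(U)$.

We use the square-root encoding of \cite{Gu}. The vectors $\ket{\theta_u}$ are orthonormal, and $\ket{\omega_x}=\sum_u\sqrt{p(u|x)}\,\ket{\theta_u}$. Lemma~\ref{lem:hybrid}, applied to an ensemble with one component, gives
\[
H(U)=\sQ_1\le H\Big(\sum_xp_X(x)\proj{\omega_x}\Big).
\]
In the basis $\{\ket{\theta_u}\}$, the state on the right has diagonal entries $p_u$. A state has strictly smaller entropy than its diagonal unless it is diagonal. Hence, $\sum_xp_X(x)\sqrt{p(u|x)p(u'|x)}=0$ for all $u\ne u'$. Thus, $U$ is a function of $X$, and each $\omega_x$ is one of the orthogonal states $\theta_u$. This is (c) for $\lambda=1$. \qed

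\section{Summary and discussion}
We compared classical and quantum links for two-node coordination of finite c-q states. With unlimited CR or none, the single-letter rate of \cite{NP} remains optimal over a quantum link only when it equals the Holevo information. For full-rank states and any price $\lambda\in[0,1]$ of CR, we found the exact coefficient of $\sqrt{s/\ln(1/s)}$ in the saving from a quantum resource of small rate $s$. At this order, no block code improves on a small letter-by-letter perturbation of an optimal classical code.

Our results do not determine the tradeoff at a fixed positive quantum rate, and Theorem~\ref{thm:law} makes no claim for singular states. The converse also relies on revealing the classical source without disturbing it. It would be interesting to find the corresponding law for the no-communication and broadcast networks of \cite{NP}, where correlation must be created between two quantum outputs.

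\begin{thebibliography}{99}
\bibitem{CPC} P. Cuff, H. Permuter, and T. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{Wyner} A. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{GHC} I. George, M.-H. Hsieh, and E. Chitambar, ``One-shot distributed source simulation: As quantum as it can get,'' arXiv:2301.04301, 2023.
\bibitem{NP} H. Nator and U. Pereg, ``Coordination capacity for classical-quantum correlations,'' arXiv:2404.18297, 2024.
\bibitem{NP2} H. Nator and U. Pereg, ``Entanglement coordination rates in multi-user networks,'' arXiv:2403.11893, 2024.
\bibitem{Horodecki} M. Horodecki, ``Optimal compression for mixed signal states,'' \emph{Phys. Rev. A}, vol.~61, 052309, 2000.
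\bibitem{BCFJS} H. Barnum, C. Caves, C. Fuchs, R. Jozsa, and B. Schumacher, ``On quantum coding for ensembles of mixed states,'' arXiv:quant-ph/0008024, 2000.
\bibitem{Winter02} A. Winter, ``Compression of sources of probability distributions and density operators,'' arXiv:quant-ph/0208131, 2002.
\bibitem{Hayashi06} M. Hayashi, ``Optimal visible compression rate for mixed states is determined by entanglement of purification,'' \emph{Phys. Rev. A}, vol.~73, 060301, 2006.
\bibitem{THLD} B. Terhal, M. Horodecki, D. Leung, and D. DiVincenzo, ``The entanglement of purification,'' \emph{J. Math. Phys.}, vol.~43, p.~4286, 2002.
\bibitem{KG} A. Krohn-Grimberghe, ``The entanglement of purification is not additive,'' arXiv:2609.29539, 2026.
\bibitem{BKN} Z. Baghali Khanian and A.-R. Negari, ``Entanglement of purification for Werner states: Canonical purification and nonadditivity,'' arXiv:2610.03630, 2026.
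\bibitem{Polloreno} A. Polloreno, ``A Koashi--Imoto criterion for Holevo-rate visible compression,'' arXiv:2611.33129, 2026.
\bibitem{HJW} P. Hayden, R. Jozsa, and A. Winter, ``Trading quantum for classical resources in quantum data compression,'' \emph{J. Math. Phys.}, vol.~43, p.~4404, 2002.
\bibitem{Gu} M. Gu, K. Wiesner, E. Rieper, and V. Vedral, ``Quantum mechanics can reduce the complexity of classical models,'' \emph{Nat. Commun.}, vol.~3, 762, 2012.
\bibitem{Winter05} A. Winter, ``Secret, public and quantum correlation cost of triples of random variables,'' in \emph{Proc. IEEE ISIT}, 2005.
\bibitem{CW} J. Chen and A. Winter, ``Non-additivity of the entanglement of purification (beyond reasonable doubt),'' arXiv:1206.1307, 2012.
\bibitem{BH} F. Brand\~ao and A. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' in \emph{Proc. ACM STOC}, 2013.
\bibitem{BPH} F. Brand\~ao, M. Piani, and P. Horodecki, ``Generic emergence of classical features in quantum Darwinism,'' \emph{Nat. Commun.}, vol.~6, 7908, 2015.
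\bibitem{Wilde} M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge Univ. Press, 2017.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{HayashiBook} M. Hayashi, \emph{Quantum Information Theory: Mathematical Foundation}, 2nd ed. Springer, 2017.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, 1958.
\end{thebibliography}
\end{document}
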